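# Convex Response Classes and the Rigidity of Minimax Kernel Refitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel interpolation minimizes worst-case error on every ball of its reproducing kernel Hilbert space. This paper asks on which other symmetric convex classes it does so, for all retained sets and all linear queries. Finite pools admit many nonellipsoidal answers, but a continuum of sites is rigid. For every continuous strictly positive definite kernel on a path-connected space, each nontrivial answer agrees with a Hilbert ball on all functions having two zeros. This yields a complete classification on domains without cut points. For translation-invariant kernels on $\mathbb R^d$ that vanish at infinity, balls are the only nontrivial answers. With a positive ridge, minimaxity forces the quadratic signal-and-noise budget on responses whose signal has two zeros and whose noise has no large outlier. An asymptotic form holds on dense finite pools. No differentiability is required of the kernel or the class.

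## 1 Introduction

Optimal recovery usually starts from a class of responses and derives the best rule. Song (2026) reverses this order for kernel ridge regression (KRR) on a finite pool, and determines the ellipsoids on which refitting is minimax for every subset and query. For a connected kernel graph, their shape matrices are the multiples of $K+\lambda I$.

That analysis takes the class to be an ellipsoid from the outset. Does optimality of the rule itself force this? Without a ridge, the question asks for a converse to the optimality theorem of Golomb and Weinberger (1959).

Section 4 reduces the question to invariance under one-point projections and answers it negatively on finite pools. Section 5 proves the main analytic result: on a path-connected domain, a potential whose Lipschitz gradient preserves zeros is radial on all functions with two zeros. Section 6 deduces rigidity for interpolation, for ridge regression and for increasingly dense pools. In particular, Gaussian, Laplace and Matérn interpolation on $\mathbb R^d$ are each universally minimax on exactly one nontrivial closed symmetric convex class, up to scale.

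Section 7 shows that the conditions on zeros and outliers cannot be dropped. All results concern exact minimaxity over all linear queries.

## 2 Related Work

Minimaxity of kernel interpolation on Hilbert balls is classical (Golomb and Weinberger, 1959; Micchelli and Rivlin, 1977; Foucart et al., 2022). The closest converse is that of Song (2026, Section 4.3), from whom the notion of compatibility is taken. That result covers singular kernels, but only finite pools and ellipsoids. Inverse theorems infer the smoothness of one function from its interpolation errors (Wenzel, 2023). Rate optimality does not identify the class, since KRR also attains minimax rates on Hölder classes (Hou and Li, 2026).

Earlier characterizations of Hilbert geometry use much richer families of observations. Kakutani (1939) assumes contractive projections onto all subspaces of a given dimension. The local version of Ivanov et al. (2023) assumes them on an open subset of the Grassmannian. The results on linear spline algorithms (Kon and Tempo, 1989) and radial regularizers (Argyriou et al., 2009; Dinuzzo and Schölkopf, 2012) quantify over arbitrary linear measurements. Here the projections are prescribed by the kernel, and only point evaluations are available. On an interval these form a single, possibly nonrectifiable, curve of linearly independent functionals.

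Several ideas in the proofs are borrowed. Cyclic projections (Halperin, 1962) pass from singletons to larger sets, and the squared distance (Moreau, 1965) smooths the class. Many small projections act almost isometrically. This is the Zeno mechanism of Aharonov and Vardi (1980), linked to holonomy by Burgarth et al. (2013) and used for products of projections by Kopecká and Paszkiewicz (2017). Lemma 7 is modeled on the classical fact that a multiple principal curvature is constant along its leaves (Cecil and Ryan, 2015). The usual proof of that fact needs derivatives that are unavailable here.

## 3 Problem Setup and Response Classes

Let $k$ be a real strictly positive definite kernel on a set $X$, with reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$. For $\lambda\ge0$, put $G(x,z)=k(x,z)+\lambda\mathbf 1\{x=z\}$. Write $(\mathcal H_\lambda,\|\cdot\|_\lambda)$ for the space of $G$ and $\mathcal E$ for its closed unit ball. For finite $S\subseteq X$ and a response $y\in\mathbb R^X$, define

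$$P_Sy=G_{\cdot S}G_{SS}^{-1}y_S,\qquad Q_S=I-P_S,\qquad Q_x=Q_{\{x\}}.$$

On $\mathcal H_\lambda$, the map $Q_S$ is the orthogonal projection onto the functions vanishing on $S$.

A *query* is a linear map $A:\mathbb R^X\to\mathbb R^q$ that depends on finitely many coordinates. Refitting predicts $AP_Sy$. For $\lambda=0$, this applies the query to the kernel interpolant. On a finite pool, write $A=CG^{-1}$. Then $Ay$ is the full KRR prediction with cross-kernel matrix $C$, and $AP_Sy=C_SG_{SS}^{-1}y_S$ is the refit studied by Song. Every $C$ is admissible because $k$ is strictly positive definite.

A *class* is a nonempty convex set $\mathcal F=-\mathcal F\subseteq\mathbb R^X$ that is closed in the product topology. The classes $\{0\}$ and $\mathbb R^X$ are *trivial*. A class need not be bounded or contained in $\mathcal H_\lambda$. It is *compatible* if

$$\sup_{y\in\mathcal F}\|AQ_Sy\|_2=\inf_g\sup_{y\in\mathcal F}\|Ay-g(y_S)\|_2\tag{1}$$

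for all finite $S$ and all queries $A$. The infimum ranges over all maps $g:\mathbb R^S\to\mathbb R^q$.

Write $\mathcal H_S=\{h\in\mathcal H:h_S=0\}$, and let $\mathcal Z_j$ be the set of functions in $\mathcal H$ with at least $j$ distinct zeros. A *pair* is a two-point set.

*Standing assumption for Sections 5 and 6.* The space $X$ is path-connected with more than one point, and $k$ is jointly continuous. The feature map is then continuous and injective, so $X$ is Hausdorff. Hence any two points are joined by an *arc*, a homeomorphic image of $[0,1]$.

## 4 Compatibility as Projection Invariance

This section needs no topology on $X$.

**Lemma 1 (One-point tests).** *For a class $\mathcal F$, the following are equivalent:*

1. *Equation (1) holds for all singletons and all scalar queries.*
2. *$Q_x\mathcal F\subseteq\mathcal F$ for every $x\in X$.*
3. *$Q_S\mathcal F\subseteq\mathcal F$ for every finite $S$.*
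4. *$\mathcal F$ is compatible.*

**Proof.** Put $\mathcal F_S=\{y\in\mathcal F:y_S=0\}$. No decoder distinguishes $y$ from $-y$ in $\mathcal F_S$, so the right side of (1) is at least $\sup_{\mathcal F_S}\|Ay\|_2$. For scalar $A$, equality holds. Indeed, half the difference of two responses with equal observations lies in $\mathcal F_S$, so the midpoint decoder attains the bound whenever it is finite.

Condition 1 therefore gives $|AQ_xy|\le\sup_{y'\in\mathcal F}|Ay'|$ for all $y\in\mathcal F$ and all scalar queries. These queries are the continuous linear functionals on $\mathbb R^X$, so separation gives condition 2.

Assume condition 2, and let $T$ be the product of the $Q_x$, $x\in S$, in any order. It fixes $Q_Sy$. On the finite-dimensional range of $P_S$, it is a product of orthogonal projections with no common nonzero fixed vector, and so has norm below one. Thus $T^jy\to Q_Sy$, which proves condition 3.

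Condition 3 bounds the left side of (1) by $\sup_{\mathcal F_S}\|Ay\|_2$. This gives condition 4, which contains condition 1. ∎

*Finite pools are flexible.* Testing extreme points shows that the $\ell_1$ ball is compatible exactly when $\sum_{j\ne i}|G_{ij}|\le G_{ii}$ for all $i$.

For a general construction, take $v\in\mathcal H_\lambda$ with $\|v\|_\lambda=1$ and $\sup\{\|Q_xv\|_\lambda:v(x)\ne0\}<1$. If $R>1$ is close enough to one, each $Q_x$ either fixes $Rv$ or maps it into $\mathcal E$. Hence

$$\operatorname{conv}(\mathcal E\cup\{\pm Rv\})\tag{2}$$

is compatible. On a pool of $n$ points every unit vector qualifies. For any $|S|\le n-2$, choosing $v_S=0$ makes even the section $\mathcal F_S$ nonellipsoidal.

Call $\phi:\mathcal H_\lambda\to\mathbb R$ a *zero-preserving potential* if it is Fréchet differentiable, its gradient $J$ is 1-Lipschitz, and $y(x)=0$ implies $(Jy)(x)=0$. The map $J$ is generally nonlinear. It satisfies $J0=0$ and

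$$|Jy(x)|=|(Jy-JQ_xy)(x)|\le\sqrt{G(x,x)}\,\|y-Q_xy\|_\lambda=|y(x)|.\tag{3}$$

**Lemma 2 (The distance potential).** *If $\mathcal F$ is compatible, then $\phi(y)=\frac12\operatorname{dist}(y,\mathcal F\cap\mathcal H_\lambda)^2$ is a convex zero-preserving potential on $\mathcal H_\lambda$.*

**Proof.** The set $\mathcal F\cap\mathcal H_\lambda$ is norm closed and convex, and it contains zero. Let $\Pi$ be the metric projection onto it. Then $\phi$ is convex with 1-Lipschitz gradient $I-\Pi$ (Moreau, 1965). If $Q_xy=y$, the point $Q_x\Pi y$ belongs to the class and is at least as close to $y$ as $\Pi y$. Uniqueness of the nearest point gives $\Pi y(x)=0$. ∎

## 5 Zero-Preserving Potentials Are Radial

Throughout this section $\lambda=0$, and $\phi$ is a zero-preserving potential with gradient $J$. Convexity is not used. The goal is to show that $Jh$ is a multiple of $h$ whenever $h$ has two zeros.

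The ratios $Jh/h$ near two correlated zeros almost agree. One zero can therefore hold the ratio fixed while the other moves through an interval. A rotation argument then spreads the conclusion over $X$.

Dividing functions by $\sqrt{k(x,x)}$ preserves zeros, so assume $k(x,x)=1$. Put $u_t=k(\cdot,t)$, and for $t\notin S$ put $u_t^S=Q_Su_t/\|Q_Su_t\|$. These unit vectors are linearly independent and continuous in $t$. For $h\in\mathcal H_S$,

$$Jh\in\mathcal H_S,\qquad h(t)=\|Q_Su_t\|\langle h,u_t^S\rangle,\qquad Q_{S\cup\{t\}}h=h-\langle h,u_t^S\rangle u_t^S .$$

### 5.1 Local Estimates

Suppose $h,h'\in\mathcal H_S$, $h(t)=0$, $\|v-u_t^S\|\le\omega$ and $h'-h\perp v$. By (3),

$$|\langle Jh'-Jh,u_t^S\rangle|\le|\langle h'-h,u_t^S\rangle|\le\omega\|h'-h\|.$$

Since $J$ is 1-Lipschitz, it follows that

$$|\langle Jh'-Jh,v\rangle|\le2\omega\|h'-h\|.\tag{4}$$

**Lemma 3 (Approximate commutation).** *Let $I\subseteq X\setminus S$ be connected, let $x,z\in I$, and suppose $\|u_t^S-u_z^S\|\le\omega$ on $I$. For $h\in\mathcal H_{S\cup\{x\}}$ and $Q=Q_{S\cup\{z\}}$,*

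$$\|JQh-QJh\|\le2\omega|\langle h,u_z^S\rangle|.$$

**Proof.** Put $v=u_z^S$ and $a=\langle h,v\rangle$. The vector $JQh-QJh=Q(JQh-Jh)$ has norm at most $|a|$, so assume $\omega<1$. Then $\langle v,u_x^S\rangle>0$.

For $\xi$ between $0$ and $a$, the values of $h_\xi=h-\xi v$ at $x$ and $z$ have nonpositive product. Thus $h_\xi$ has a zero in $I$. For a unit vector $g\in\mathcal H_{S\cup\{z\}}$ and $\epsilon>0$, inequality (4) gives

$$\Bigl|\frac{d}{d\xi}\{\phi(h_\xi+\epsilon g)-\phi(h_\xi)\}\Bigr|\le2\omega\epsilon .$$

Integrate from $0$ to $a$, divide by $\epsilon$, and let $\epsilon\to0$. The result is $|\langle JQh-Jh,g\rangle|\le2\omega|a|$. ∎

**Lemma 4 (Ratios near two zeros).** *Let $I\ni x,z$ and $I'\ni x',z'$ be connected sets, with $z\ne z'$. Suppose $\|u_t-u_z\|\le\omega$ on $I$ and $\|u_t-u_{z'}\|\le\omega$ on $I'$. Put $c=k(z,z')$. If $h(x)=h(x')=0$, then*

$$|c|\sqrt{1-c^2}\,\bigl|h(z)Jh(z')-h(z')Jh(z)\bigr|\le3\omega\{h(z)^2+h(z')^2\}.$$

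**Proof.** Write $a=h(z)$, $a'=h(z')$ and $\beta=(1-c^2)^{-1/2}$. If $\omega\beta\ge1$, the claim follows from (3). Otherwise put

$$p=\beta^2(u_z-cu_{z'}),\qquad p'=\beta^2(u_{z'}-cu_z).$$

Both have norm $\beta$, and their values at $(z,z')$ are $(1,0)$ and $(0,1)$. Also $p(x),p'(x')\ge1-\omega\beta>0$.

Let $F(\xi,\xi')$ and $F'(\xi,\xi')$ be the values of $J(h-\xi p-\xi'p')$ at $z$ and $z'$. The partial derivatives of $\phi(h-\xi p-\xi'p')$ are $-\beta^2(F-cF')$ and $-\beta^2(F'-cF)$. Zero preservation gives $F(a,\cdot)=F'(\cdot,a')=0$. Integrating around the rectangle with opposite corners $(0,0)$ and $(a,a')$ yields

$$\begin{aligned}
&c\Bigl\{\int_0^aF'(\xi,0)\,d\xi-\int_0^{a'}F(0,\xi')\,d\xi'\Bigr\}\\
&\quad=\int_0^a\{F(\xi,0)-F(\xi,a')\}\,d\xi+\int_0^{a'}\{F'(a,\xi')-F'(0,\xi')\}\,d\xi'.
\end{aligned}$$

In these ranges, $h-\xi p$ has a zero in $I$ and $h-\xi'p'$ has a zero in $I'$. By (4) with $S=\varnothing$, the right side has modulus at most $4\omega\beta|aa'|$. The same inequality gives

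$$|F'(\xi,0)-Jh(z')|\le2\omega\beta|\xi|,\qquad|F(0,\xi')-Jh(z)|\le2\omega\beta|\xi'|.$$

Hence $|c|\,|aJh(z')-a'Jh(z)|\le\omega\beta(4|aa'|+a^2+a'^2)\le3\omega\beta(a^2+a'^2)$. ∎

**Lemma 5 (Rotation within a subspace).** *Let $W\subseteq\mathcal H_S$ be a closed subspace. Let $\Theta$ be a subset of its unit sphere, any two points of which are joined by a piecewise $C^1$ path in $\Theta$. Suppose that for every*

$$h=r\theta+g,\qquad r>0,\quad\theta\in\Theta,\quad g\in\mathcal H_S\ominus W,$$

*one has $Jh=\rho h+e$ with $\rho\in\mathbb R$ and $e\perp W$. Then $\phi(h)$, $\rho$ and $e$ do not depend on $\theta$.*

**Proof.** Along a path in $\Theta$, the derivative of $\phi(r\theta+g)$ is $r^2\rho\langle\theta,\dot\theta\rangle=0$. So $\phi(h)$ depends only on $(r,g)$. Its derivative in $r$ is $\rho r$, and its gradient in $g$ is $\rho g+e$. ∎

### 5.2 Moving a Zero

Call an arc $I\subseteq X\setminus S$ *short* if $\langle u_s^S,u_t^S\rangle\ge1/2$ for all $s,t\in I$. Take $t_0,b\in I$, $h_0\in\mathcal H_{S\cup\{t_0\}}$ and $\eta>0$. Let $\sigma$ be the sign of $h_0(b)$.

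The *sweep toward $b$ with step $\eta$* is the following procedure. While $|\langle h_j,u_b^S\rangle|>\eta$, use the intermediate value theorem to choose $t_{j+1}$ between $t_j$ and $b$ with $\langle h_j,u_{t_{j+1}}^S\rangle=\sigma\eta$. Then set

$$h_{j+1}=Q_{S\cup\{t_{j+1}\}}h_j=h_j-\sigma\eta u^S_{t_{j+1}}.$$

Each step lowers $\sigma\langle h_j,u_b^S\rangle$ by between $\eta/2$ and $\eta$, and leaves it positive. The sweep therefore stops after $N$ steps, where

$$N\eta\le2|\langle h_0,u_b^S\rangle|,\qquad|\langle h_N,u_b^S\rangle|\le\eta.\tag{5}$$

**Lemma 6 (Relocating a pair of zeros).** *Let $S,S'$ be pairs in an arc $\Gamma$, let $h\in\mathcal H_S$, and let $\epsilon>0$. There is $h'\in\mathcal H_{S'}$ with*

$$h-h'\in\operatorname{span}\{u_t:t\in\Gamma\},\qquad0\le\|h\|^2-\|h'\|^2\le\epsilon,\qquad|\phi(h)-\phi(h')|\le\epsilon.$$

**Proof.** Move the points of $S$ to those of $S'$ one at a time, preserving their order and avoiding collisions. Divide each move into finitely many arcs that are short relative to the stationary point. On each arc, sweep toward its end and then make one more projection to vanish there. By (5), the squared norm falls by at most $(N+1)\eta^2\le2\eta\|h\|+\eta^2$ per arc. The total loss tends to zero with $\eta$.

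For any $g\in\mathcal H$ and finite $T$, the gradient $JQ_Tg$ is orthogonal to $g-Q_Tg$. Hence

$$|\phi(g)-\phi(Q_Tg)|\le\tfrac12\|g-Q_Tg\|^2=\tfrac12(\|g\|^2-\|Q_Tg\|^2).$$

Summing over all projections bounds the change in $\phi$. ∎

### 5.3 Proportionality on One Interval

For a pair $S$, call $s,t\notin S$ *$S$-linked* if

$$Jh(s)\,h(t)=Jh(t)\,h(s)\qquad\text{for all }h\in\mathcal H_S .$$

By continuity, it suffices to check a dense set of $h$. Functions that do not vanish at a given point outside $S$ are dense in $\mathcal H_S$, so linking is an equivalence relation.

Identify an arc with $[0,1]$, and write $v_t=u_t^{\{0\}}$ for $t>0$. Choose $z_m\downarrow0$ such that $w_m=v_{z_m}$ converges weakly to some $w\in\mathcal H_{\{0\}}$. This limit replaces the tangent to the feature curve, and it may be zero.

Fix a compact interval $I\subset(0,1)$ with nonempty interior that is short relative to $\{0\}$ and satisfies $k(0,t)\ge1/2$ on $I$. If $w\ne0$, require also that $w$ is not a finite linear combination of the $v_t$, $t\in I$. By linear independence, at least one of any two disjoint candidate intervals meets this requirement.

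**Lemma 7 (The ratio survives a sweep).** *Let $t_0,b\in I$, and let $(g_m)$ be bounded in $\mathcal H_{\{0,t_0\}}$. Suppose*

$$\langle g_m,w_m\rangle\to\gamma,\qquad2\|w\|\limsup_m|\langle g_m,v_b\rangle|<|\gamma|.$$

*Put $\rho_m=\langle Jg_m,w_m\rangle/\langle g_m,w_m\rangle$. Then $Jg_m(b)-\rho_mg_m(b)\to0$.*

**Proof.** Take $m$ large. Below, $C$ denotes constants independent of $m$ and $j$. By (3), $|\rho_m|\le1$. Put $\eta=\|Q_{\{0\}}u_{z_m}\|$, which tends to zero. Then $h(z_m)=\eta\langle h,w_m\rangle$ for $h\in\mathcal H_{\{0\}}$.

Sweep $h_0=g_m$ toward $b$ with $S=\{0\}$ and this step $\eta$. Weak convergence is uniform on the compact set $\{v_t:t\in I\}$, so (5) gives

$$|\langle h_j-h_0,w_m\rangle|\le2|\langle g_m,v_b\rangle|\,(\|w\|+o(1)).$$

Thus $|\langle h_j,w_m\rangle|$ is bounded away from zero, and it is at most $\|g_m\|$. Consequently, both $|h_j(z_m)|$ and $|h_j(t_{j+1})|$ lie in $[\eta/C,C\eta]$. The correlations $k(z_m,t)$, $t\in I$, lie in a fixed compact subset of $(0,1)$.

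Let $\omega(\cdot)\le2$ be a common nondecreasing modulus of continuity for $u_t$ on $[0,1]$ and $v_t$ on $I$. Put

$$\omega_j=\omega(z_m)+\omega(|t_{j+1}-t_j|),\qquad e_j=Jh_j-\rho_mh_j\in\mathcal H_{\{0\}}.$$

Apply Lemma 4 to $h_j$ with $(x,z,x',z')=(0,z_m,t_j,t_{j+1})$. Its left side is unchanged when $e_j$ replaces $Jh_j$. Since $e_0\perp w_m$,

$$|\langle e_j,v_{t_{j+1}}\rangle|\le C\{|e_j(z_m)|+\eta\omega_j\}\le C\eta\{\|e_j-e_0\|+\omega_j\}.$$

Lemma 3 gives $\|e_{j+1}-Q_{\{0,t_{j+1}\}}e_j\|\le2\eta\omega_j$. Together, these imply

$$\|e_{j+1}-e_0\|\le(1+C\eta)\|e_j-e_0\|+C\eta\omega_j .$$

Because $N\eta\le C$, iteration gives $\|e_N-e_0\|\le C\eta\sum_{j<N}\omega_j$.

The points $t_j$ move monotonically. For any $\delta>0$, at most $1/\delta$ of their increments exceed $\delta$, so

$$\|e_N-e_0\|\le C\{\omega(z_m)+\omega(\delta)+\eta/\delta\}.$$

Letting $m\to\infty$ and then $\delta\to0$ shows that $\|e_N-e_0\|\to0$. Finally, $|e_N(b)|\le2|h_N(b)|\le2\eta$ by (3) and (5). Hence $e_0(b)\to0$. ∎

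**Lemma 8 (A linked interval).** *For $t_0\in I$ and $S=\{0,t_0\}$, all points of $I\setminus\{t_0\}$ are $S$-linked.*

**Proof.** *The case $w=0$.* Fix $h\in\mathcal H_S$ and $\gamma>0$, and put

$$g_m=h+\gamma Q_Sw_m=h+\gamma(w_m-\langle w_m,v_{t_0}\rangle v_{t_0}).$$

Then $\langle g_m,w_m\rangle\to\gamma$, and Lemma 7 applies to every $b\in I$ with the same $\rho_m$. Thus $Jg_m(s)g_m(t)-Jg_m(t)g_m(s)\to0$ for $s,t\in I$. Since $\|g_m-h\|\le\gamma$ and $J$ is Lipschitz, letting $\gamma\to0$ proves the claim.

*The case $w\ne0$.* For $g\in\mathcal H_{\{0\}}$ with $\langle g,w\rangle\ne0$, define

$$e(g)=Jg-\frac{\langle Jg,w\rangle}{\langle g,w\rangle}\,g,$$

which is orthogonal to $w$. If $g$ has a zero in $I$, Lemma 7 applied to a constant sequence gives

$$e(g)(b)=0\qquad\text{whenever }b\in I\text{ and }2|\langle g,v_b\rangle|<|\langle g,w\rangle|.\tag{6}$$

It remains to remove the size restriction in (6).

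For distinct $s,t\in I$, the space $W=\operatorname{span}\{w,v_s,v_t\}$ has dimension three. Define

$$\mathcal C=\bigl\{p\in W:\ p(s)p(t)\le0,\ \ 2\max(|\langle p,v_s\rangle|,|\langle p,v_t\rangle|)<\langle p,w\rangle\bigr\}.$$

This set is a union of two convex cones that omit the origin and share a ray. Let $P_W$ denote orthogonal projection onto $W$. If $g\in\mathcal H_{\{0\}}$ and $P_Wg\in\mathcal C$, then $g$ has a zero between $s$ and $t$, so (6) gives $e(g)\perp W$. By Lemma 5, replacing $P_Wg$ with another vector of $\mathcal C$ of equal norm leaves $e(g)$ unchanged.

Put

$$\mu=\min_{t\in I}\|Q_{\{0,t\}}w\|>0,\qquad w^t=Q_{\{0,t\}}w/\|Q_{\{0,t\}}w\|.$$

Fix $h\in\mathcal H_S$ with $\alpha=\langle h,w^{t_0}\rangle\ne0$. Such $h$ are dense in $\mathcal H_S$. Statement (6) is unaffected by the sign of $w$, so assume $\alpha>0$. Say that $s\in I$ is *reached* if some $g\in\mathcal H_{\{0,s\}}$ satisfies

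$$\|g\|=\|h\|,\qquad\langle g,w^s\rangle\ge\alpha,\qquad e(g)=e(h).$$

The point $t_0$ is reached, and $e(h)$ vanishes at every reached point.

Suppose $g$ shows that $s$ is reached, and let $t\in I$ satisfy $0<2\|h\|\|v_s-v_t\|<\mu\alpha$. Put $p=P_Wg$ and $p'=\|p\|w^t$. Since $w^s\in W$, we have $\alpha\le\|p\|\le\|h\|$. Both $p$ and $p'$ have inner product at least $\mu\alpha$ with $w$. Also $p\perp v_s$ and $p'\perp v_t$, so both lie in $\mathcal C$. The function $g-p+p'$ then shows that $t$ is reached.

The permitted step size is uniform on $I$, so every point is reached. Thus $Jh$ is a multiple of $h$ on $I$. ∎

### 5.4 From One Interval to the Whole Domain

**Lemma 9 (Linking spreads along paths).** *If $s$ is $S$-linked to some $s'\ne s$, then it is $S$-linked to every point of its path component in $X\setminus S$.*

**Proof.** By subdivision and transitivity, it suffices to treat a path $z(\tau)$, $0\le\tau\le1$, with $z(0)=s$ and $\langle u^S_{z(\tau)},u_s^S\rangle\ge1/2$. Put

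$$V=\operatorname{span}\{u_s^S,u_{s'}^S\},\qquad n_\tau=(I-P_V)u^S_{z(\tau)}.$$

Then $n_0=0$ and $\|P_Vu^S_{z(\tau)}\|\ge1/2$.

For $g\in\mathcal H_S$ with $P_Vg\ne0$, linking gives a unique decomposition $Jg=\rho g+e(g)$ with $e(g)\perp V$. By Lemma 5, rotating $P_Vg$ within $V$ does not change $e(g)$. If

$$2|\langle g,n_\tau\rangle|\le\|P_Vg\|,\tag{7}$$

some such rotation makes $g$ vanish at $z(\tau)$. Hence $e(g)$ vanishes there, and so $e(g)\perp W:=V+\mathbb Rn_\tau$.

The unit vectors of $W$ satisfying (7) form a connected band around the unit circle of $V$, or that circle itself if $n_\tau=0$. Lemma 5 therefore allows $P_Wg$ to be rotated into $V$. This preserves $\|g\|$ and $e(g)$, makes $g\perp n_\tau$, and does not decrease $\|P_Vg\|$.

Now fix $h\in\mathcal H_S$ with $P_Vh\ne0$. Choose a partition of $[0,1]$ with $2\|h\|\|n_{\tau_{i+1}}-n_{\tau_i}\|\le\|P_Vh\|$. Starting from $h\perp n_0$, apply the preceding rotation at each partition point. Orthogonality to $n_{\tau_i}$ ensures (7) at $\tau_{i+1}$. Hence $e(h)$ vanishes at $z(1)$ as well as at $s$. Such $h$ are dense in $\mathcal H_S$. ∎

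**Theorem 10 (Two zeros force radiality).** *For every zero-preserving potential $\phi$ on $\mathcal H$, there is a continuous $\Phi:[0,\infty)\to\mathbb R$ such that $\phi(h)=\Phi(\|h\|)$ on the norm closure $\overline{\mathcal Z_2}$.*

**Proof.** *Arcs.* Let $\Gamma=[0,1]$ be any arc. In Lemma 8, take $t_0$ interior to $I$. Both components of $\Gamma\setminus S$ meet $I$, so Lemma 9 shows that all points of $\Gamma\setminus S$ are $S$-linked.

Let $V$ be the closed span of $\{u_t:t\in\Gamma\}$. Lemma 5, applied to the unit sphere of $V\cap\mathcal H_S$, gives

$$\phi(h)=\Psi(\|P_Vh\|,\,h-P_Vh)\qquad(h\in\mathcal H_S)$$

with $\Psi$ continuous. By Lemma 6, the same formula holds on $\mathcal H_{S'}$ for every pair $S'\subset\Gamma$. Differentiating along spheres of $V\cap\mathcal H_{S'}$ shows that $P_VJh$ and $P_Vh$ are linearly dependent for $h\in\mathcal H_{S'}$. So all points of $\Gamma\setminus S'$ are $S'$-linked.

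*The whole domain.* Fix a pair $S$ and an arc $\Gamma$ with these endpoints. Join any $z\notin\Gamma$ to $\Gamma$ by an arc that meets $\Gamma$ only at its last point. If that point is outside $S$, Lemma 9 links $z$ to $\Gamma\setminus S$. Otherwise the union of the two arcs is an arc, and the previous step gives the same conclusion.

Hence $Jh$ is a multiple of $h$ for all $h\in\mathcal H_S$. It follows that $\phi(h)=\Phi_S(\|h\|)$ on $\mathcal H_S$, with $\Phi_S$ continuous.

*Independence of the pair.* Lemma 6 gives $\Phi_S=\Phi_{S'}$ when both pairs lie in one arc. It suffices to compare $\{x,s\}$ and $\{x,t\}$. If the three points lie in no arc, join $t$ to an arc from $x$ to $s$, and let $z$ be the first point of contact. Then $z\ne x$, and $\{x,z\}$ shares an arc with each of the two pairs.

Continuity extends the formula from $\mathcal Z_2$ to its closure. ∎

## 6 Rigidity of Compatible Classes

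### 6.1 Interpolation

**Theorem 11 (Converse to the optimality of kernel interpolation).** *Let $\lambda=0$, and let $\mathcal F$ be a nontrivial compatible class. There is $r\in(0,\infty)$ such that*

$$\mathcal F\cap\overline{\mathcal Z_2}=r\mathcal E\cap\overline{\mathcal Z_2},\qquad C^{-1}r\mathcal E\subseteq\mathcal F\subseteq Cr\mathcal E,$$

*where $C$ depends only on $k$. In particular, $\mathcal F$ spans exactly $\mathcal H$. For every query and every $|S|\ge2$, the classes $\mathcal F$ and $r\mathcal E$ have the same minimax error.*

**Proof.** Lemma 2 and Theorem 10 give the first identity for some $r\in[0,\infty]$.

Fix disjoint pairs $S,S'$. For $h\in\mathcal H$, let $g$ be the kernel interpolant equal to $h$ on $S$ and to zero on $S'$. Then $h-g\in\mathcal H_S$, $g\in\mathcal H_{S'}$ and $\|h-g\|+\|g\|\le C\|h\|$. By convexity, $h\in\mathcal F$ whenever $C\|h\|\le r$. Since $\mathcal H$ is dense in $\mathbb R^X$ and $\mathcal F$ is nontrivial, $r<\infty$.

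If $h\in\mathcal F\cap\mathcal H$, then $Q_Sh$ and $Q_{S'}h$ belong to $\mathcal F\cap\mathcal Z_2$. Therefore

$$\|h\|^2=\langle Q_Sh,h-g\rangle+\langle Q_{S'}h,g\rangle\le Cr\|h\|.$$

For arbitrary $y\in\mathcal F$ and finite $T$, the function $P_Ty/2=(y-Q_Ty)/2$ lies in $\mathcal F\cap\mathcal H$. So the net $(P_Ty)$ is bounded in $\mathcal H$, and any weak cluster point equals $y$ pointwise. Thus $\mathcal F\subseteq Cr\mathcal E$, which also forces $r>0$.

By the proof of Lemma 1, the minimax error of a compatible class depends only on its section $\mathcal F_S$. ∎

**Corollary 12 (Classification).** *Let $\lambda=0$.*

1. *Suppose $X=\mathbb R^d$, $d\ge1$, and $k(x,z)=\kappa(x-z)$ with $\kappa$ vanishing at infinity. The nontrivial compatible classes are exactly the balls $r\mathcal E$, $r>0$.*

2. *Suppose $X\setminus\{x\}$ is connected for every $x$. A nontrivial class is compatible if and only if, for some $r>0$,*

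$$r\mathcal E\cap\mathcal Z_1\ \subseteq\ \mathcal F\ \subseteq\ \Bigl\{h\in\mathcal H:\ \|h\|^2-\inf_{x\in X}\frac{h(x)^2}{k(x,x)}\le r^2\Bigr\}.\tag{8}$$

**Proof.** In part 1, every $h\in\mathcal H$ vanishes at infinity. As $|x|\to\infty$, the Gram matrix of $\{x,-x\}$ tends to $\kappa(0)I$, so $Q_{\{x,-x\}}h\to h$. Hence $\overline{\mathcal Z_2}=\mathcal H$, and Theorem 11 applies. Balls are compatible by Lemma 1.

In part 2, suppose $h$ has exactly one zero $x$. It has constant sign elsewhere, say positive. For small $\epsilon>0$, the function $h-\epsilon k(\cdot,x)$ takes both signs. Its zero set disconnects $X$ and so contains two points. Thus $\mathcal Z_1\subseteq\overline{\mathcal Z_2}$.

Since $\|Q_xh\|^2=\|h\|^2-h(x)^2/k(x,x)$, Theorem 11 and invariance give (8). Conversely, (8) gives $Q_x\mathcal F\subseteq r\mathcal E\cap\mathcal Z_1\subseteq\mathcal F$. ∎

Part 2 covers spheres, as well as cubes and connected open sets in dimension at least two.

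### 6.2 A Positive Ridge

Let $\lambda>0$. Every nonempty open subset of $X$ contains an arc, so countable sets have dense complement. Hence $\mathcal H\cap\ell_2(X)=\{0\}$. Each $y\in\mathcal H_\lambda$ therefore splits uniquely as $y=f+e$, with signal $f\in\mathcal H$ and noise $e\in\ell_2(X)$, and

$$\|y\|_\lambda^2=\|f\|^2+\|e\|_2^2/\lambda .$$

Song (2026, Section 3.1) offers the finite version of this budget as one possible model behind refitting. The next theorem shows that minimaxity requires it. Put $\pi(x)=\sup\{g(x):g\in\mathcal Z_2,\ \|g\|=1\}>0$.

**Theorem 13 (Necessity of the quadratic budget).** *Let $\lambda>0$, and let $\mathcal F$ be a nontrivial compatible class. There is $r\in(0,\infty)$ such that, whenever $f\in\mathcal Z_2$, $e\in\ell_2(X)$ and $|e(x)|<\pi(x)\|f\|$ for all $x$,*

$$f+e\in\mathcal F\iff\|f\|^2+\|e\|_2^2/\lambda\le r^2 .$$

**Proof.** Take $\phi$ from Lemma 2. For any $f+e\in\mathcal H_\lambda$, split the gradient as $J(f+e)=f'+e'$. By (3), $|f'|\le|f|$ outside the countable supports of $e$ and $e'$, and hence everywhere by continuity. So for fixed $e$, the map $f\mapsto\phi(f+e)$ is a zero-preserving potential on $\mathcal H$.

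Theorem 10 gives $\phi(f+e)=\Phi(\|f\|,e)$ for $f\in\mathcal Z_2$. For nonzero such $f$, differentiation shows that $f'=\rho f$, and that $\rho$ and $e'$ depend only on $(\|f\|,e)$.

Suppose $|e(x)|<\pi(x)\|f\|$. The spheres of each $\mathcal H_S$ are connected and symmetric, so some $\tilde f\in\mathcal Z_2$ has $\|\tilde f\|=\|f\|$ and $\tilde f(x)=-e(x)$. Zero preservation at $\tilde f+e$ gives $e'(x)=\rho e(x)$. Thus $Jy=\rho y$ for every response $y=f+e$ in the statement.

Now shrink $e$ linearly to zero while enlarging $f$ to keep $\|y\|_\lambda$ fixed. The hypotheses persist along this path, so $\phi$ is constant on it. Therefore $\phi(y)=\Phi(\|y\|_\lambda,0)$, which proves the equivalence for some $r\in[0,\infty]$.

The convex hull of $\mathcal Z_2$ is $\mathcal H$, so $r=\infty$ would give $\mathcal F=\mathbb R^X$. To exclude $r=0$, let $Q_S^0$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H_S$. Convexity and zero preservation give $\phi(Q_S^0f+e)\le\phi(f+e)$.

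The class contains some nonzero $(y-Q_xy)/2$, which has the form $c\,k(\cdot,x)+e$ with $c\ne0$. Taking $S=\{x\}$ shows that it contains $e$. Taking a pair $S\not\ni x$ shows that it contains $cQ_S^0k(\cdot,x)+e$. Half their difference is a nonzero element of $\mathcal F\cap\mathcal Z_2$. ∎

### 6.3 Dense Finite Pools

Let $X_n\subset X$ be finite pools with Gram matrices $K_n$ and ridges $\lambda_n\ge0$. Put $G_n=K_n+\lambda_nI$ and $\|y\|_n^2=y^\top G_n^{-1}y$. For $h\in\mathcal H$ and a class $\mathcal F\subseteq\mathbb R^{X_n}$, let $d_n(h,\mathcal F)$ be the $\|\cdot\|_n$-distance from $h|_{X_n}$ to $\mathcal F$.

**Theorem 14 (Asymptotic rigidity).** *Suppose that every nonempty open $O\subseteq X$ meets $X_n$ for all large $n$, and that $\lambda_n/|X_n\cap O|\to0$. If $f,g\in\overline{\mathcal Z_2}$ and $\|g\|\le\|f\|$, then*

$$\limsup_{n\to\infty}\ \sup_{\mathcal F}\ \{d_n(g,\mathcal F)-d_n(f,\mathcal F)\}\le0,$$

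*where the supremum is over all classes compatible with ridge $\lambda_n$ on $X_n$.*

**Proof.** Otherwise there are classes $\mathcal F_n$ along a subsequence for which the difference exceeds a fixed positive number. The restriction $R_nh=h|_{X_n}$ is a contraction into $\|\cdot\|_n$. By Lemma 2 and (3), the function $\phi_n=d_n(\cdot,\mathcal F_n)^2/2$ is convex with 1-Lipschitz gradient $J_nh=R_n^*y_n$, where

$$\|y_n\|_n\le\|h\|,\qquad|y_n(t)|\le|h(t)|\quad(t\in X_n).$$

The adjoint $R_n^*$ is the KRR fit. So the residual $y_n-R_nJ_nh=\lambda_nG_n^{-1}y_n$ has squared Euclidean norm at most $\lambda_n\|h\|^2$.

Suppose $h(x)=0$, and let $O=\{t:\|k(\cdot,t)-k(\cdot,x)\|<\epsilon\}$. At some point of $X_n\cap O$, the residual has modulus at most $\|h\|(\lambda_n/|X_n\cap O|)^{1/2}$. It follows that $|J_nh(x)|\le2\epsilon\|h\|+o(1)$. Since $\epsilon$ is arbitrary, $J_nh(x)\to0$.

Along a free ultrafilter on the subsequence, let $\phi(h)$ be the limit of $\phi_n(h)$ and $Jh$ the weak limit of $J_nh$. The map $J$ is 1-Lipschitz and preserves zeros. The bounds

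$$0\le\phi_n(h+v)-\phi_n(h)-\langle J_nh,v\rangle\le\|v\|^2/2$$

pass to the limit. So $\phi$ is a convex zero-preserving potential, with its minimum at zero. Its radial profile in Theorem 10 is therefore nondecreasing, and $\phi(g)\le\phi(f)$. This contradicts the choice of $\mathcal F_n$. ∎

Thus a compatible class on a large pool that contains the responses of $f$ nearly contains those of each such $g$. The hypothesis holds almost surely for $n$ independent sites from a fully supported distribution on a second-countable $X$, provided $\lambda_n=o(n)$.

## 7 Sharpness of the Hypotheses

*Zero-free functions and outliers.* For $\lambda=0$ and a continuous kernel on a compact space, construction (2) applies to every zero-free unit vector. The radius of a compatible class is therefore not determined in those directions.

For $\lambda>0$, in the setting of Theorem 13, construction (2) applies to the spike $v=\sqrt\lambda\,\mathbf 1_{\{x\}}$. The resulting class has $r=1$. It nevertheless contains responses of norm above one whose signal is a small nonzero element of $\mathcal Z_2$. So Theorem 13 needs a restriction on outliers.

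**Proposition 15 (One zero does not suffice on an interval).** *Let $k$ be a strictly positive definite kernel on $[0,1]$ with unit diagonal. Suppose $u_t=k(\cdot,t)$ is continuously differentiable in $\mathcal H$ and $u_0'\ne0$, as for the Gaussian kernel. For small $\ell>0$, interpolation on $X=[0,\ell]$ has a compatible class none of whose one-point sections $\mathcal F_{\{x\}}$ is a ball.*

**Proof.** Work in the closed span of $\{u_t:t\le\ell\}$, which is isometric to the space of the restricted kernel. Solve

$$\tau_t'=-a(t)u_t,\qquad a(t)=\langle\tau_t,u_t'\rangle,\qquad\tau_0=u_0'/\|u_0'\|.$$

Differentiation shows that $\tau_t\perp u_t$ and $\|\tau_t\|=1$. Choose $\ell$ so that $a$ and $k$ are bounded below by positive constants on $X$. The identity $\tau_t-\tau_s=\int_t^sa(z)u_z\,dz$ gives, with positive constants $c$ and $C$,

$$|\langle\tau_t,u_s\rangle|\ge c|s-t|,\qquad\|Q_s\tau_t-\tau_s\|\le C|s-t|^2 .$$

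For $s\ne t$, put $d=Q_s\tau_t-\tau_s$ and $\delta=1-\|Q_s\tau_t\|\ge c^2|s-t|^2/2$. Then $\langle d,\tau_s\rangle\le-\delta$, and $\|d\|\le L\delta$ for a constant $L>1$. Set $R=(1-L^{-2})^{-1/2}$ and $\theta=L^2\delta$.

If $\theta>1$, then $\|RQ_s\tau_t\|\le1$. If $\theta\le1$, then $\|\tau_s+d/\theta\|^2\le1-L^{-2}$, and

$$RQ_s\tau_t=(1-\theta)R\tau_s+\theta R(\tau_s+d/\theta)\in\operatorname{conv}(\mathcal E\cup\{R\tau_s\}).$$

By Lemma 1, the closed convex hull $\mathcal F$ of $\mathcal E\cup\{\pm R\tau_t:t\in X\}$ is compatible.

The section $\mathcal F_{\{x\}}$ contains $R\tau_x$. The set $\{\tau_t\}$ is compact and $\mathcal H_{\{x\}}$ is infinite-dimensional, so some unit $g\in\mathcal H_{\{x\}}$ has $R|\langle g,\tau_t\rangle|\le1$ for all $t$. Then $\langle g,\cdot\rangle\le1$ on $\mathcal F$, and $Rg\notin\mathcal F$. ∎

*Near-minimaxity does not determine the space.* Take $k(x,z)=\min(x,z)$ on $(0,1]$. For $1<p<\infty$, let $\mathcal F_p$ consist of the functions $x\mapsto\int_0^xg$ with $\|g\|_{L^p}\le1$.

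On derivatives, $P_S$ averages over the intervals cut out by $S$ and is zero after the last node. So $Q_S$ has norm one on $L^2$ and norm at most two on $L^1$ and $L^\infty$. By the Riesz–Thorin theorem, $Q_S\mathcal F_p\subseteq2^{|1-2/p|}\mathcal F_p$.

Interpolation is therefore within a factor $2^{|1-2/p|}$ of minimax on $\mathcal F_p$, for every retained set and query. This factor tends to one as $p\to2$, although the span of $\mathcal F_p$ differs from $\mathcal H$ for every $p\ne2$.

## 8 Implications and Limitations

On a fixed finite pool, an ellipsoid is a modeling choice that optimality of refitting does not justify. On a path-connected domain, universal minimaxity of kernel interpolation determines the function space. Up to one scale factor, it also determines every recovery radius from two or more observations. No symmetric convex class with a different linear span, other than a trivial one, can make the rule exactly optimal.

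The results assume strict positive definiteness and use all finitely supported linear queries. They do not address optimality for a single fixed query. Compatible classes are not fully classified on general domains with cut points, or under a positive ridge.

Theorem 14 gives no rate. Its ridge condition excludes the scaling $\lambda=n\alpha$ with fixed $\alpha$ used in Song's experiments.
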